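\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bpi}{\bm{\pi}}

\title{Short Proofs of the Limits of Game-Theoretic LLM Alignment:\\
Doubling a Game and Adding a Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Game-theoretic alignment trains a large language model to play a maximin
strategy of a zero-sum game built from pairwise human preferences. Shi, Liu,
Long, Su and Xiao (2025) determined which payoff mappings, among those
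continuous at $1/2$, are Smith consistent. They also proved that no smooth
payoff rule achieves preference matching. We give short, self-contained proofs
of both theorems. The impossibility theorem follows by adding one response to
the game and subtracting two identities, with no duality theory or
differentiation. The argument applies to arbitrary payoff rules, which settles
the question about continuous mappings left open by those authors. For Smith
consistency, all the necessary conditions come from one inequality about two
copies of a game. The same inequality yields a characterization that needs no
continuity.
\end{abstract}

\section{Introduction}

Large language models (LLMs) are commonly aligned using human comparisons of
pairs of responses. Reinforcement learning from human feedback (\texttt{RLHF})
summarizes these comparisons by a reward $r$, usually through the
Bradley--Terry--Luce (BTL) model \citep{bradley,luce}. For a fixed prompt, this
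model sets the probability that $y$ is preferred to $y'$ to
\begin{equation}\label{eq:btl}
\cP(y\succ y')=\frac{e^{r(y)}}{e^{r(y)}+e^{r(y')}}.
\end{equation}
Nash learning from human feedback (\texttt{NLHF}) instead treats $\cP$ as the
payoff of a zero-sum game \citep{munos}. To see what this approach can achieve,
\citet{shi} passed the preference through a mapping $\Psi:[0,1]\to\mathbb{R}$
and studied
\begin{equation}\label{eq:game}
\max_{\bpi}\min_{\bpi'}\;
\mathbb{E}_{y\sim\bpi,\;y'\sim\bpi'}\bigl[\Psi(\cP(y\succ y'))\bigr].
\end{equation}

The title of their paper names its two main results. Their Theorem~4.2
identifies the mappings, continuous at $1/2$, for which the solutions of
\eqref{eq:game} stay inside the Smith set. Their Theorem~5.1 is the
impossibility of preference matching: no smooth rule that computes payoffs from
ratios of target probabilities makes every target the unique solution of its
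game.

We reprove both results in full, and the larger saving is in the impossibility
theorem. Its original proof fixes the number $n$ of responses, derives a
differential equation for the rule, solves it, and finds that the solution
depends on $n$. We compare $n$ with $n+1$ from the start. A target that is the
unique solution earns the same amount against every response. An extra response
adds one term to each of these amounts, so the added terms are equal. This
forces the rule to be constant.

\subsection{Summary of Contributions}

\begin{itemize}
\item We prove the characterization of Smith consistency
(Theorem~\ref{thm:smith}) using a single test game, whose equilibria we never
compute. We then remove the continuity hypothesis (Theorem~\ref{thm:general}).
\item We prove the impossibility of preference matching (Theorem~\ref{thm:pm})
in two paragraphs. The only outside fact used is that fewer than $n$
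homogeneous linear equations in $n$ unknowns have a nonzero solution.
\item The impossibility holds without smoothness (Corollary~\ref{cor:btl}), and
it holds as soon as one rule must serve two different numbers of responses
(Proposition~\ref{prop:sizes}).
\end{itemize}

Table~\ref{tab:compare} compares the arguments. The two main proofs are in
Sections~\ref{sec:proof-smith} and~\ref{sec:proof-pm}, and neither depends on
the extensions.

\begin{table}[htbp]
\caption{Ingredients of the original and the present proofs.}
\label{tab:compare}
\centering\small
\begin{tabular}{p{0.17\textwidth}|p{0.43\textwidth}|p{0.29\textwidth}}
\toprule
& \citet{shi} & This paper\\
\midrule
Smith consistency (necessity)
& Three cases for a $2\times2$ game; explicit equilibria of a $4\times4$ and a
$6\times6$ game
& Inequality \eqref{eq:double}\\
\midrule
Preference matching
& KKT conditions; a dimension count on cones; a variation of the target; an
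iterated functional equation and its limit; a differential equation
& A count of linear equations; identity \eqref{eq:add}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

The closest work is \citet{shi}, whose proofs of the two theorems are the only
earlier ones we know. We keep three of their ideas. The first is to test a
solution against its own restriction to the Smith set; the sufficiency half of
Theorem~\ref{thm:smith} is their argument in matrix notation. The second is
their game made of two three-cycles, which is a special case of the game in
Lemma~\ref{lem:double}. They draw one inequality from it, and we show that the
doubling construction gives all the necessary conditions. The third is that a
unique solution with full support equalizes the columns
(Lemma~\ref{lem:equal}). This fact belongs to the classical theory of matrix
games \citep{kaplansky,shapleysnow,bks}. They derive it from KKT conditions,
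and we prove it by the usual perturbation argument. The step that replaces the
rest of their impossibility proof, adding one response, is new as far as we
know.

For $\Psi(t)=t$, the solutions of \eqref{eq:game} are the maximal lotteries of
social choice theory \citep{fishburn,maura}. Variants that transform the
majority margins are compared by \citet{brandl}. It is well known that maximal
lotteries are supported on the Smith set; see \citet{laffond} for tournament
games and \citet{liu} for \texttt{NLHF}. A general mapping $\Psi$ was brought
into alignment by \citet{azar}, and preference matching was proposed by
\citet{xiao}. More recently, \citet{holliday} analyzed axioms for regularized
\texttt{NLHF}, and \citet{halpern} surveyed the area.

\section{Preliminaries}

Fix a prompt with responses $y_1,\dots,y_n$. A \emph{preference} is any array
of numbers $\cP(y_i\succ y_j)\in[0,1]$ with
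$\cP(y_i\succ y_j)+\cP(y_j\succ y_i)=1$ for all $i,j$. Its diagonal entries are
therefore $1/2$. Response $y_i$ \emph{beats} $y_j$ when
$\cP(y_i\succ y_j)>1/2$. As in \citet{shi}, ties are excluded.

\begin{assumption}[No-Tie]\label{ass:notie}
Of any two distinct responses, one beats the other.
\end{assumption}

\paragraph{Notation.}
We identify responses with their indices and policies with probability vectors
in $\mathbb{R}^n$. Given an $n\times n$ payoff matrix $A$, a policy $\bpi$
\emph{earns} $(\bpi^\top A)_j$ against column $j$ and \emph{guarantees}
$\min_j(\bpi^\top A)_j$. The largest guarantee is the \emph{value} $v$. The
policies attaining it, which exist by compactness, are the \emph{Nash
solutions}. Problem \eqref{eq:game} is the case
$A_{ij}=\Psi(\cP(y_i\succ y_j))$. Adding a constant to $\Psi$ does not change
its Nash solutions.

The sufficiency proofs in Section~\ref{sec:smith} use the minimax theorem
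\citep{vonneumann}: there are policies $\bm p,\bm q$ with
$(A\bm q)_i\leqslant v\leqslant(\bm p^\top A)_j$ for all $i,j$. Averaging these
inequalities gives
\begin{equation}\label{eq:minimax}
\bm q^\top A\bm q\leqslant v\leqslant \bm p^\top A\bm p.
\end{equation}

\section{Smith Consistency}\label{sec:smith}

This section states the characterization of Smith consistency, first with
continuity and then without it. The proofs follow in
Sections~\ref{sec:proof-smith} and~\ref{sec:proof-general}.

Call a nonempty set of responses \emph{dominant} if each of its members beats
each response outside it. The set of all responses is dominant. Any two
dominant sets are nested, since otherwise two responses would beat each other.
The smallest dominant set is the \emph{Smith set} $S$.

\begin{definition}[Smith Consistency]
The mapping $\Psi$ is \emph{Smith consistent} if, for every $n$ and every
preference satisfying Assumption~\ref{ass:notie}, all Nash solutions of
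\eqref{eq:game} are supported on $S$.
\end{definition}

\begin{center}
\emph{What does staying inside the Smith set demand of the payoff?}
\end{center}

\begin{theorem}[{\citealp[Theorem~4.2]{shi}}]\label{thm:smith}
A mapping $\Psi$ that is continuous at $1/2$ is Smith consistent if and only if
\[
\Psi(t)+\Psi(1-t)=2\Psi(1/2)\ \text{ for all } t\in[0,1],
\qquad
\Psi(t)<\Psi(1/2)\ \text{ for all } t\in[0,1/2).
\]
\end{theorem}

Without continuity the first condition can fail, as \citet[Example~4.3]{shi}
showed with step functions. The next result gives the exact condition in
general, and their step functions satisfy it.

\begin{theorem}\label{thm:general}
An arbitrary mapping $\Psi$ is Smith consistent if and only if, for all
$t,u\in(1/2,1]$,
\begin{equation}\label{eq:general}
\Psi(1-u)<\Psi(1/2)\leqslant\Psi(u)
\quad\text{and}\quad
\Psi(1-u)\leqslant\frac{\Psi(t)+\Psi(1-t)}{2}\leqslant\Psi(u).
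\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:smith}}\label{sec:proof-smith}

\begin{lemma}[Doubling]\label{lem:double}
Let $\Psi$ be Smith consistent. Let $B$ be the payoff matrix of a preference
without ties, and suppose that every row and every column of $B$ has average
$s$. Then $\Psi(1-u)<s\leqslant\Psi(u)$ for all $u\in(1/2,1]$.
\end{lemma}

\begin{proof}
Take two copies of the preference, and let each response of the first copy beat
each response of the second with probability $u$. With $b=\Psi(u)$,
$c=\Psi(1-u)$ and $E$ the all-ones matrix, the payoff matrix is
\[
\begin{pmatrix}B&bE\\ cE&B\end{pmatrix}.
\]
The first copy is dominant, so every Nash solution is supported on it. Such a
policy earns $s$ on average over the columns of the first copy, and $b$ against
each column of the second. The value is thus at most $\min\{s,b\}$.

For $0<\varepsilon\leqslant1$, spread mass $1-\varepsilon$ uniformly on the
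first copy and mass $\varepsilon$ uniformly on the second. This policy is not a
Nash solution, so its guarantee is below the value:
\begin{equation}\label{eq:double}
\min\bigl\{(1-\varepsilon)s+\varepsilon c,\;
(1-\varepsilon)b+\varepsilon s\bigr\}<\min\{s,b\}.
\end{equation}
Taking $\varepsilon=1$ gives $c<s$. If $b<s$, both terms on the left would
exceed $b$ for small $\varepsilon>0$. Hence $s\leqslant b$.
\end{proof}

To prove the theorem, shift $\Psi$ so that $\Psi(1/2)=0$.

\paragraph{Necessity.}
A single response has $s=0$, so the lemma gives $\Psi<0$ on $[0,1/2)$. Three
responses in a cycle, each beating the next with probability $t>1/2$, have
$s=(\Psi(t)+\Psi(1-t))/3$. Letting $u\downarrow1/2$ in the lemma gives $s=0$.
By symmetry in $t$ and $1-t$, we obtain $\Psi(t)+\Psi(1-t)=0$ on all of
$[0,1]$.

\paragraph{Sufficiency.}
The matrix $A$ is skew-symmetric, so $v=0$ by \eqref{eq:minimax}. Also
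$A_{ij}<0$ whenever $i\notin S$ and $j\in S$. Write a Nash solution as
$\bpi=\bm x+\bm z$, where $\bm x$ is its part on $S$ and $\bm z$ its part
outside $S$. All entries of $\bpi^\top A$ are nonnegative. Looking at a column
in $S$ shows that $\bm x\neq0$. Moreover,
\[
0\leqslant\bpi^\top A\bm x=\bm z^\top A\bm x
=\sum_{i\notin S}\sum_{j\in S}z_iA_{ij}x_j.
\]
The last sum is negative unless $\bm z=0$. So $\bpi$ is supported on $S$.\qed

\begin{remark}[Condorcet Consistency]
Condorcet consistency is Smith consistency restricted to preferences with
$|S|=1$. This is all that Lemma~\ref{lem:double} uses when $B$ is $1\times1$,
so it forces $\Psi(1-u)<\Psi(1/2)\leqslant\Psi(u)$ for all $u>1/2$. Conversely,
under these inequalities the sole member of $S$ guarantees $\Psi(1/2)$, and
every other policy earns less than $\Psi(1/2)$ against it. This recovers
Theorem~3.1 of \citet{shi} as well.
\end{remark}

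\subsection{Proof of Theorem \ref{thm:general}}\label{sec:proof-general}

\paragraph{Necessity.}
Place $2\ell+1$ responses on a circle, each beating the next $\ell$ with
probability $t$. Lemma~\ref{lem:double} applies with
\[
s=\frac{\Psi(1/2)+\ell\,\Psi(t)+\ell\,\Psi(1-t)}{2\ell+1}.
\]
The case $\ell=0$ and the limit $\ell\to\infty$ give the two parts of
\eqref{eq:general}.

\paragraph{Sufficiency.}
For any policy $\bpi$, the number
\[
\bpi^\top A\bpi=\sum_i\pi_i^2\,\Psi(1/2)
+\sum_{i\neq j}\pi_i\pi_j\,\frac{A_{ij}+A_{ji}}{2}
\]
is a convex combination of middle terms of \eqref{eq:general}, with positive
weight on $\Psi(1/2)$. It therefore lies in $(\Psi(1-u),\Psi(u)]$ for every
$u>1/2$.

Apply the minimax theorem to the game restricted to $S$, obtaining a value
$v_S$ and policies $\bm p,\bm q$ on $S$. By \eqref{eq:minimax}, $v_S$ also lies
in each of these intervals. Hence $A_{ji}<v_S\leqslant A_{ij}$ for $i\in S$ and
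$j\notin S$. In the full game, $\bm p$ thus still guarantees $v_S$, while any
policy with mass outside $S$ earns less than $v_S$ against $\bm q$. No such
policy is a Nash solution.\qed

\section{Impossibility of Preference Matching}\label{sec:pm}

This section states the impossibility theorem, its consequence for
\eqref{eq:game}, and a sharp form of it. The proofs follow in
Sections~\ref{sec:proof-pm} and~\ref{sec:proof-sizes}.

Under the BTL model \eqref{eq:btl}, preference matching asks for the policy
$\pi_i^*\propto e^{r(y_i)}$ \citep{xiao}. More generally, call any policy
$\bpi^*$ with positive entries a \emph{target}. A BTL comparison of $y_i$ with
$y_j$ reveals the ratio $\pi_i^*/\pi_j^*$, but it does not reveal $n$. This
leads to the following class of payoffs.

\begin{definition}[Payoff Rule]\label{def:rule}
A \emph{payoff rule} consists of a constant $C\in\mathbb{R}$ and a function
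$f:(0,\infty)\to\mathbb{R}$. To a target $\bpi^*$ on any number of responses it
assigns the matrix
\[
A_{ii}=C,\qquad A_{ij}=f(\pi_i^*/\pi_j^*)\quad(i\neq j).
\]
The rule \emph{matches} $\bpi^*$ if $\bpi^*$ is the only Nash solution of this
matrix.
\end{definition}

These are the payoffs allowed by \citet{shi}, except that they also require $f$
to be smooth.

\begin{center}
\emph{Can one rule match every target?}
\end{center}

\begin{theorem}[Impossibility of Preference Matching]\label{thm:pm}
No payoff rule matches every target. More precisely, for each $n\geqslant2$,
every rule fails on some target with pairwise distinct entries on $n$ or $n+1$
responses.
\end{theorem}

For smooth $f$, the first sentence is Theorem~5.1 of \citet{shi}. The second
sentence shows that the failure is caused neither by ties nor by small response
sets.

Under \eqref{eq:btl}, problem \eqref{eq:game} is the rule with $C=\Psi(1/2)$
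and $f(x)=\Psi(x/(1+x))$. Every target with distinct entries comes from a BTL
preference without ties, namely the one with $r(y_i)=\log\pi_i^*$. This gives
the following answer to the question about continuous $\Psi$ raised in the
conclusions of \citet{shi}.

\begin{corollary}\label{cor:btl}
There is no mapping $\Psi$, continuous or otherwise, for which
$\pi_i^*\propto e^{r(y_i)}$ is the only Nash solution of \eqref{eq:game} for
every BTL preference without ties.
\end{corollary}

We can also say exactly how many sizes of response set one rule can handle.

\begin{proposition}\label{prop:sizes}
Let $2\leqslant n<m$. Some rule matches all targets on $n$ responses. No rule
matches all targets with pairwise distinct entries on both $n$ and $m$
responses.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:pm}}\label{sec:proof-pm}

\begin{lemma}[Equalization]\label{lem:equal}
If a target $\bpi^*$ is the only Nash solution of an $n\times n$ matrix $A$,
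then it earns the same amount against every column.
\end{lemma}

\begin{proof}
Let $J$ be the set of columns against which $\bpi^*$ earns its minimum $v$, and
suppose $|J|<n$. Require of $\bm d\in\mathbb{R}^n$ that $\sum_id_i=0$ and that
$(\bm d^\top A)_j$ be the same for all $j\in J$. These are $1+(|J|-1)<n$
homogeneous linear equations, so they have a solution $\bm d\neq0$. Changing
its sign if necessary, we may take the common value to be nonnegative. For
small $\varepsilon>0$, the vector $\bpi^*+\varepsilon\bm d$ is a policy. It
earns at least $v$ against the columns in $J$ and more than $v$ against the
others. It is therefore a second Nash solution, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pm}]
Suppose $(C,f)$ matches all targets with distinct entries on $n$ and on $n+1$
responses. Let $\bm w$ be a list of $n$ or $n+1$ distinct positive weights. By
Lemma~\ref{lem:equal}, applied to the target proportional to $\bm w$, the sum
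\[
L_j(\bm w):=Cw_j+\sum_{i\neq j}w_i\,f(w_i/w_j)
\]
does not depend on $j$. Now take $n$ distinct positive weights different from
$1$, and add one response of weight $1$. For $j\leqslant n$,
\begin{equation}\label{eq:add}
L_j(w_1,\dots,w_n,1)-L_j(w_1,\dots,w_n)=f(1/w_j).
\end{equation}
The left side does not depend on $j$, so $f(1/w_1)=f(1/w_2)$. As $w_1$ and
$w_2$ are arbitrary, $f$ equals a constant $c$ on $(0,\infty)\setminus\{1\}$.
Then $L_j(\bm w)=c\sum_iw_i+(C-c)w_j$, and $w_1\neq w_2$ forces $C=c$. All
entries of the payoff matrix are now equal, so every policy is a Nash solution.
This contradicts uniqueness.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sizes}}\label{sec:proof-sizes}

For the first claim we use an example of \citet{shi}, namely $C=n-1$ and
$f(x)=-1/x$. Given a policy $\bpi$, put $\rho_i=\pi_i/\pi_i^*$. Then
\[
(\bpi^\top A)_j=\pi_j^*\Bigl(n\rho_j-\sum_i\rho_i\Bigr).
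\]
If $\bpi=\bpi^*$, this vanishes for every $j$. Otherwise the $\rho_i$ are not
all equal, and it is negative when $\rho_j$ is smallest. So $\bpi^*$ is the
only Nash solution.

For the second claim, suppose such a rule exists. Take $w_1,\dots,w_n$ as in
\eqref{eq:add}, and add any set $Z$ of $m-n$ weights from
$D=(0,\infty)\setminus\{w_1,\dots,w_n\}$. The same subtraction gives
\[
\sum_{z\in Z}\varphi(z)=0,
\qquad\text{where }\varphi(z)=z\bigl(f(z/w_1)-f(z/w_2)\bigr).
\]
Exchanging one element of $Z$ for another shows that $\varphi$ is constant on
$D$, and hence zero there. In particular $\varphi(1)=0$, that is,
$f(1/w_1)=f(1/w_2)$. The proof of Theorem~\ref{thm:pm} now finishes
unchanged.\qed

\section{Conclusions}

Each of the two main theorems of \citet{shi} follows from enlarging a game.
Doubling a game whose rows and columns have a common average traps that average
between the payoff of any loss and the payoff of any win, which gives the
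conditions for Smith consistency. Adding a response isolates a single value of
the payoff rule, which rules out preference matching. Neither step uses any
regularity of the payoff.

The impossibility proof does rely on exact matching and on a bilinear
objective. It does not address approximate matching, or games regularized
toward a reference policy, where Lemma~\ref{lem:equal} no longer applies. It
would be interesting to know whether a quantitative version of \eqref{eq:add}
limits those settings too.

\end{document}
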